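# Relative-Degree Thresholds for Safe and Bounded One-Sided Override Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a stabilizing controller for a strict-feedback system of order $n$ can be overridden, in the form $u=\max\{\bar u,u_0\}$, so that the output stays above a bounded boundary and the state stays bounded. For possibly time-varying nominal controllers with uniformly bounded solutions, such an override exists for every controller and every strictly safe initial state if and only if $n\le2$. For time-invariant, globally asymptotically stabilizing controllers, the condition is $n\le3$. The existence results assume exact state measurement and a known nominal law and boundary, and they allow unmatched unknown parameters. The impossibility results cover every override signal. For $n\ge3$, we construct a linear periodic, exponentially stable tracking loop whose output cannot be held any fixed distance above its reference without diverging. For $n\ge4$, we construct a smooth time-invariant stabilizer under which every safe overridden trajectory from an open set of initial states diverges.

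## 1. Introduction

A safety filter allows a designer to keep an existing controller and to correct it when a constraint is threatened. For a nonovershooting constraint $y\ge r(t)$ on a strict-feedback system, nonovershooting backstepping [2] and high-relative-degree control barrier functions (CBFs) [3, 4] give a lower bound $\bar u$ on the input. The CBF quadratic program [5] then replaces the nominal input $u_0$ by $\max\{\bar u,u_0\}$. This override is one-sided: it can raise the input but never lower it.

Lyu, Krstic, Lu, Hong and Xie [1] constructed $\bar u$ for systems with unmatched unknown parameters, with a tunable bound on the safety violation. Their boundedness theorems concern the loop $u=\bar u$. The overridden loop is examined by simulation, on a plant of order two. It is natural to ask whether, at higher orders, some choice of $\bar u$ always keeps that loop both safe and bounded.

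Particular filters are known to cause divergence. Unbounded trajectories and limit cycles of CBF filters are studied in [6]. In [7], divergence is traced to the internal dynamics present when the relative degree is below the system order. Linear plants with affine barriers are treated in [8], with a detailed planar analysis in [9] and a nominal controller design for full relative degree in [10]. These works concern specified filters or families of filters. They leave open whether a different gain, a memory, or a preview would rescue a given nominal controller. In our setting the plant has no internal dynamics, and we allow all override signals.

The table states whether a safe and bounded override exists from every strictly safe initial state. Its entries are the same for every strict-feedback plant of the given order.

| Nominal loop | $n\le2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| Uniformly bounded, possibly time-varying | always | not always | not always |
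| Time-invariant, globally asymptotically stable | always | always | not always |

The positive entries (Theorem 1) hold with zero violation and unknown parameters, provided that the state is measured exactly and the nominal law and boundary are known. The negative entries (Theorems 2 and 3) hold even if the parameters are known and a violation is tolerated. Both counterexamples use resonance, through which a positive forcing produces a sign-changing response. To our knowledge, neither threshold has been identified before.

**Notation:** We write $D=d/dt$, $\mathrm i=\sqrt{-1}$ and $a_-=\max\{-a,0\}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_\infty$, $\|\cdot\|_2$ are signal norms. Throughout, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

## 2. Problem Statement

The plant is that of [1]:
$$
\dot x_i=x_{i+1}+\varphi_i(x_1,\dots,x_i)^{\mathrm T}\theta\quad(i<n),\qquad
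\dot x_n=u+\varphi_n(x)^{\mathrm T}\theta,\qquad y=x_1. \tag{1}
$$
Here $\theta\in\mathbb R^p$ is constant and the $\varphi_i$ are smooth. The constraint is $h_1:=y-r(t)\ge0$, where $r$ and its first $n$ derivatives are continuous and bounded.

A nominal controller $u_0(x,t)$ is continuous, locally Lipschitz in $x$, and bounded on $\mathcal K\times[0,\infty)$ for each compact $\mathcal K$. We consider two classes.

- **(N1)** For each compact $\mathcal K$ there is $B$ such that every solution of (1) with $u=u_0$, $t_0\ge0$ and $x(t_0)\in\mathcal K$ satisfies $|x(t)|\le B$ for all $t\ge t_0$.
- **(N2)** The controller does not depend on $t$, and (1) with $u=u_0$ has a globally asymptotically stable equilibrium, whose output is denoted by $y^*$.

Property (N2) implies (N1). The overridden input is
$$
u=\max\{\bar u,u_0\}=u_0(x,t)+v,\qquad v\ge0. \tag{2}
$$
An *overridden trajectory* is a solution of (1), (2) on $[0,\infty)$ for some locally integrable $v\ge0$. Given $h_1(0)>0$, we seek an override with the following properties.

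- **(P1)** $h_1(t)>0$ for all $t\ge0$.
- **(P2)** $x$ and $u$ are defined and bounded on $[0,\infty)$.

For $i\le n$, the derivative $y^{(i-1)}$ equals $x_i$ plus a smooth function of $x_1,\dots,x_{i-1}$ and $\theta$. Hence $x\mapsto Y=(y,\dot y,\dots,y^{(n-1)})$ is a global diffeomorphism, and (1), (2) become
$$
y^{(n)}=f(Y,t)+v, \tag{3}
$$
where $f-u_0$ is a smooth function of $(x,\theta)$. For a given plant and parameter, choosing $u_0$ is therefore equivalent to choosing $f$.

**Remark 1.** Form (2) includes every minimum-norm filter whose admissible inputs form a half-line $[\bar u,\infty)$, however $\bar u$ is generated. It does not include barrier functions whose input coefficient changes sign, such as those of [11].

## 3. Controller Module Design

In this section $\theta$ is treated as known. We first show that a signal of relative degree one or two can be kept positive. The idea is to return control to $u_0$ only from a fixed compact set.

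**Lemma 1.** *Assume (N1). Let $m\in\{1,2\}$ with $m\le n$, and let $\rho(t)$ and its first $m$ derivatives be continuous and bounded. Put*
$$
g=y^{(n-m)}-\rho,\qquad Z=(y,\dots,y^{(n-m-1)}),
$$
*where $Z$ is absent if $m=n$. Fix an initial condition with $g(t_0)>0$ and a number $\Delta>|Z(t_0)|$. There are a bounded feedback $v\ge0$ and a constant $C$ such that $g>0$ and $|Y|\le C$ for as long as $|Z|\le\Delta$.*

**Proof.** Use the coordinates $(Z,g)$ if $m=1$ and $(Z,g,\dot g)$ if $m=2$. They differ from $Y$ by a bounded shift, so (N1) holds in them. Let $\mathcal K$ be the union of the initial point and $\{|Z|\le\Delta\}\times[0,1]^m$. Let $B\ge1$ bound all nominal solutions starting in $\mathcal K$. Let $M>0$ bound $|f-\rho^{(m)}|$ where $|Z|\le\Delta$, $0\le g\le1$ and, if $m=2$, $|\dot g|\le B+1$. Choose $\delta>0$ and $k$ with
$$
2\delta<\min\{1,g(t_0)\},\qquad 4M\delta<1,\qquad k=M+2(B^2+1)/\delta .
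$$

For $m=1$, take $v=k\chi(g/\delta-1)$. Then $\dot g>0$ at $g=\delta$, so $g>\delta$ throughout. A point with $g>2\delta$ lies on a nominal arc that began at $t_0$ or at $g=2\delta$, hence in $\mathcal K$. Such a point is bounded by $B$, which proves the claim.

For $m=2$, take
$$
v=k\chi(g/\delta-1)\chi(\dot g),
$$
which vanishes outside $\mathcal A=\{g<2\delta,\ \dot g<1\}$. Work on the maximal interval on which $|Z|\le\Delta$ and
$$
g>\delta/2,\qquad \dot g>-B-1. \tag{4}
$$
The solution can leave $\mathcal A$ only with $\dot g=1$ and $g\le2\delta$, or with $g=2\delta$ and $0\le\dot g\le1$. All these points belong to $\mathcal K$. Thus the solution is bounded by $B$ whenever it is outside $\mathcal A$.

Consider a maximal subinterval on which $\dot g<0$. It begins at $t_0$ or at a zero of $\dot g$. In both cases it begins with $g>\delta$, because $\ddot g\ge k-M>0$ when $g\le\delta$ and $\dot g\le0$. At the first point of its closure with $g\le2\delta$, if there is one, we have $|\dot g|\le B$. From then on, $\frac{d}{dt}\dot g^2\le2M|\dot g|$, so
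$$
\dot g^2\le B^2+4M\delta<B^2+1 .
$$
Once $g\le\delta$, the inequality $\ddot g\ge k-M$ gives
$$
0\le\dot g^2\le B^2+1-2(k-M)(\delta-g),
$$
and hence $g\ge3\delta/4$. Both inequalities in (4) therefore hold with a fixed margin and cannot fail while $|Z|\le\Delta$. They also bound the solution inside $\mathcal A$. $\square$

At order three, the additional step is to stop the output at a local maximum. Under (N2), define $\bar y=\max\{y^*,\sup_{t\ge0}r(t)\}$.

**Lemma 2.** *Assume that $n\le2$ and (N1) holds, or that $n=3$ and (N2) holds. For each $t_0\ge0$ and each initial state with $h_1(t_0)>0$, there is a bounded, piecewise continuous $v\ge0$ for which $x$ is bounded and $h_1>0$ on $[t_0,\infty)$. If $n=3$, it can be chosen so that $y(t)\to\bar y$.*

**Proof.** For $n\le2$, apply Lemma 1 with $m=n$ and $\rho=r$. Let $n=3$. We first show that
$$
f(a,0,0)<0\qquad\text{for all }a>y^*. \tag{5}
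$$
An asymptotically stable equilibrium in $\mathbb R^n$ has topological index $(-1)^n$ [12]. For $0\le s\le1$, the vector field
$$
Y\mapsto\big(Y_2,\ Y_3,\ f(Y_1,sY_2,sY_3)\big)
$$
vanishes only at $(y^*,0,0)$, since the nominal equilibrium is unique. Its index is therefore $-1$ also at $s=0$. A cyclic permutation of three coordinates preserves orientation, so the scalar function $f(\cdot,0,0)$ has index $-1$ at its only zero $y^*$. This proves (5).

We shall also use pulses $v=A/\tau$ of duration $\tau$, with $A\ge0$. Since $f$ is locally bounded, the resulting trajectory stays within $O(\tau)$ of the segment from $Y$ to $Y+(0,0,A)$ as $\tau\to0$. It ends within $O(\tau)$ of the latter point.

*Step 1: make $\dot y>\nu:=1+\|\dot r\|_\infty$.* Suppose that this does not already hold. Put $d=\nu+1+|\dot y(t_0)|$ and choose $N>8d^2/h_1(t_0)$. A short pulse makes $\ddot y>N$, changes $\dot y$ by less than one, and keeps $h_1>h_1(t_0)/2$.

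Next apply Lemma 1 with $m=1$ and $\rho\equiv N$ until $\dot y=\nu+1$. While $\ddot y>N$, this phase lasts at most $2d/N$ and has $|\dot y|\le d$. These estimates bound $Z=(y,\dot y)$ in advance, so $\Delta$ can be chosen large enough to cover the phase. Since $|\dot h_1|\le2d$, the decrease of $h_1$ is at most $4d^2/N<h_1(t_0)/2$.

*Step 2: make $y>\bar y$.* Apply Lemma 1 with $m=2$, $\rho\equiv\nu$, and $\Delta$ larger than both $|\bar y|+1$ and the current value of $|y|$. Then $\dot y>\nu$, so $h_1$ increases and $y$ exceeds $\bar y$ in finite time.

*Step 3: reach a maximum.* Set $v=0$. The nominal output converges to $y^*\le\bar y$, so $\dot y$ has a first zero. At that time $Y=(a,0,-A)$, with $a>\bar y$ and $A\ge0$.

*Step 4: stop there.* By (5), there is a neighborhood of $(a,0,0)$ on which $y>\bar y$ and $f<-c$ for some $c>0$. A pulse brings $Y$ arbitrarily close to $(a,0,0)$ while keeping $y>\bar y$. Let $Q(t)$ be the polynomial of degree at most five for which $(Q,\dot Q,\ddot Q)$ joins the resulting state to $(a,0,0)$ in unit time. For a short enough pulse, this curve stays in the neighborhood and $|Q^{(3)}|<c$. It is thus generated by
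$$
v=Q^{(3)}-f(Q,\dot Q,\ddot Q)>0 .
$$

*Step 5: descend.* Choose $a=a_0>a_1>\cdots$ with $a_j\to\bar y$. Join $(a_j,0,0)$ to $(a_{j+1},0,0)$ by the monotone quintic of duration $T_j\ge1$. Its first three derivatives tend uniformly to zero as $T_j\to\infty$, and $f(\cdot,0,0)$ has a negative maximum on $[a_{j+1},a_j]$. For large enough $T_j$, the required $v$ is positive. The resulting state and input are bounded, $y>\bar y\ge r$, and $y\to\bar y$. $\square$

## 4. A Triggered Scheme for Parameter Identification

We now remove the knowledge of $\theta$, using the regulation-triggered identification idea of Karafyllis and Krstic [13]. Write (1) as $\dot x=f_0(x,u)+F(x)^{\mathrm T}\theta$. The parameters consistent with the data up to time $t$ form the affine space
$$
\mathcal C(t)=\Big\{\vartheta:\ x(s)-x(0)=\int_0^s\big[f_0(x,u)+F(x)^{\mathrm T}\vartheta\big]d\tau\ \text{ for all }s\le t\Big\}.
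$$
These spaces are nested and contain $\theta$. Let $\Theta$ be the set of all parameters for which $u_0$ satisfies (N1), if $n\le2$, or (N2), if $n=3$. It need not be bounded.

Starting with $t_0=0$, proceed as follows at each time $t_k$.

1. Select $\hat\theta_k\in\Theta\cap\mathcal C(t_k)$.
2. Apply Lemma 2 to the model with parameter $\hat\theta_k$ and initial state $x(t_k)$. This gives a signal $v_k$ and a model trajectory $\hat x$.
3. Apply $u=u_0(x,t)+v_k(t)$ until the first time $t_{k+1}$ at which
$$
|x-\hat x|=\min\Big\{\mathrm e^{-t},\ \tfrac12(\hat x_1-r)\Big\}. \tag{6}
$$

**Theorem 1 (Existence).** *Assume that $n\le2$ and (N1) holds, or that $n=3$ and (N2) holds. For every initial state with $h_1(0)>0$, the above override, which does not use $\theta$, has the following properties:*

*(i) It achieves (P1) and (P2), with at most $p$ updates after $t_0$.*

*(ii) If $n=3$, then $y(t)\to\max\{y^*,\sup r\}$.*

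**Proof.** The selection is always possible because $\theta\in\Theta\cap\mathcal C(t_k)$. If $h_1(t_k)>0$, the right side of (6) is positive, so $t_{k+1}>t_k$. Up to and including $t_{k+1}$, we have $|x-\hat x|\le\mathrm e^{-t}$ and $h_1\ge(\hat x_1-r)/2>0$. Hence the state does not escape, and Lemma 2 applies again at $t_{k+1}$.

Suppose that $t_{k+1}<\infty$. If $\hat\theta_k$ belonged to $\mathcal C(t_{k+1})$, then $x$ and $\hat x$ would solve the same initial value problem on $[t_k,t_{k+1}]$. They would coincide, contradicting (6). Thus $\dim\mathcal C(t_{k+1})<\dim\mathcal C(t_k)$, and there are at most $p$ updates. Only finitely many bounded pairs $(\hat x,v_k)$ are used, which proves (i). After the last update $x-\hat x\to0$, which proves (ii). $\square$

**Remark 2.** Theorem 1 is an existence result. The override uses the functions $u_0$ and $r$ and exact state data, and we give no algorithm for selecting from $\Theta$. We do not claim minimal intervention or bounds uniform in $\theta$.

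## 5. Nominal Controllers That Cannot Be Overridden

Both constructions produce a polynomial $K$ for which safety forces $K(D)y\to+\infty$. This implies that $y$ itself is unbounded. Indeed, for a smooth, nonnegative, nonzero $\phi$ supported in $(0,1)$,
$$
\int_0^1\phi(s)\,[K(D)y](t+s)\,ds=\int_0^1[K(-D)\phi](s)\,y(t+s)\,ds, \tag{7}
$$
and the right side is bounded whenever $y$ is.

### 5.1 A Periodic Controller for $n\ge3$

Let the reference $y_r$ and its first $n$ derivatives be continuous and bounded. Put $\tilde y=y-y_r$ and $\tilde Y=(\tilde y,\dots,\tilde y^{(n-1)})$. Introduce
$$
K(s)=(s^2+ds+1)(s+1)^{n-3},\qquad d=2^{-(n+3)/2},\qquad P(t)=1-4\sin t .
$$
The polynomial $K$ is Hurwitz, with $K(0)=1$ and $|K(\mathrm i)|=1/8$. Hence
$$
\mu(t):=K(D)P(t)\in[\tfrac12,\tfrac32],
$$
although $P$ changes sign. Define $J=K(D)\tilde y/\mu(t)$, a linear function of $\tilde Y$ with periodic coefficients. Since $K$ is monic of degree $n-1$, for each $\lambda>0$ there is a unique nominal controller for which (3) reads
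$$
\dot J=\lambda J+2\lambda(1+\sin t)\,\tilde y+v/\mu(t). \tag{8}
$$

**Theorem 2 (Periodic obstruction).** *Consider any plant (1) with $n\ge3$ and any $\theta$. For all sufficiently small $\lambda>0$, the controller defined by (8) has the following properties:*

*(i) For $v=0$, the error $\tilde Y$ obeys a linear, $2\pi$-periodic, exponentially stable system. In particular, (N1) holds.*

*(ii) Every overridden trajectory with $\liminf_{t\to\infty}\tilde y(t)>0$, from any initial state, has unbounded output. Moreover, $|\tilde Y(t)|\ge c\,\mathrm e^{\lambda t}$ for some $c>0$ and all large $t$.*

*(iii) For each $L\ge0$, the same conclusions hold for every overridden trajectory with $J(0)>4L$ and $\tilde y(t)\ge-L$ for all $t\ge0$.*

**Proof.** (i) Let $X=(\tilde y,\dots,\tilde y^{(n-2)})$ and $X_P=(P,\dots,P^{(n-2)})$, and let $A$ be the companion matrix of $K$. Since $K(D)\tilde y=\mu J$ and $K(D)P=\mu$, the periodic change of variables $\Xi=X-X_PJ$ gives
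$$
\dot\Xi=A\Xi-X_P\dot J,\qquad
\dot J=\lambda\big[1+2(1+\sin t)P\big]J+2\lambda(1+\sin t)\,\Xi_1 .
$$
The monodromy matrix is analytic in $\lambda$ and equals $\operatorname{diag}(\mathrm e^{2\pi A},1)$ at $\lambda=0$. The eigenvalue $1$ is simple, and the others lie inside the unit circle. The derivative of this simple eigenvalue at $\lambda=0$ is the last diagonal entry of the derivative of the matrix, namely
$$
\int_0^{2\pi}\big[1+2(1+\sin t)(1-4\sin t)\big]dt=-2\pi .
$$
The eigenvalue is therefore $1-2\pi\lambda+O(\lambda^2)$. For small $\lambda>0$, all Floquet multipliers lie inside the unit circle.

(ii) Let $\tilde y\ge\delta>0$ on $[t_0,\infty)$. We claim that $J(t_1)\ge0$ for some $t_1\ge t_0$. Otherwise, $g=(D^2+dD+1)\tilde y$ satisfies $(D+1)^{n-3}g=\mu J<0$ on $[t_0,\infty)$. Applying variation of constants $n-3$ times gives $\limsup_{t\to\infty}g(t)\le0$.

Put $\beta=\sqrt{1-d^2/4}$ and $T=\pi/\beta$. Over a time $T$, every solution of the homogeneous equation for $D^2+dD+1$ is multiplied by $-\mathrm e^{-dT/2}$. Consequently,
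$$
\tilde y(t)+\mathrm e^{-dT/2}\,\tilde y(t-T)=\frac1\beta\int_0^T\mathrm e^{-ds/2}\sin(\beta s)\,g(t-s)\,ds .
$$
The kernel is nonnegative, so the right side has nonpositive upper limit. The left side is eventually at least $\delta$. This contradiction proves the claim.

For $t\ge t_1$, (8) gives $\dot J\ge\lambda J+2\lambda\delta(1+\sin t)$. Thus $J$ becomes positive and then grows at least as fast as a positive multiple of $\mathrm e^{\lambda t}$. The conclusions follow from $K(D)\tilde y=\mu J$ and (7).

(iii) In this case (8) gives $\dot J\ge\lambda(J-4L)$. Hence $J(t)-4L\ge(J(0)-4L)\mathrm e^{\lambda t}$, and we conclude as in (ii). $\square$

**Example 1.** For the triple integrator with $y_r\equiv0$, the controller is
$$
u_0=-x_2-\frac{x_3}{8}+\Big(\lambda+\frac{\sin t}{2-\cos t}\Big)\Big(x_1+\frac{x_2}{8}+x_3\Big)+\lambda(2-\cos t)(1+\sin t)\,x_1 .
$$
Take $r\equiv1$. Without a filter, $h_1\to-1$. By Theorem 2 (ii), every bounded overridden trajectory has $\liminf_{t\to\infty}h_1\le-1$. No one-sided override reduces the asymptotic peak violation at all while keeping the state bounded.

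**Remark 3.** Stabilization by a periodic gain is the subject of Brockett's problem; see [14]. The feature used here is that the stabilizing gain $2\lambda(1+\sin t)$ is nonnegative. A positive $J$ can then decrease only while the output is below its reference, which is what the constraint in Example 1 forbids.

### 5.2 A Time-Invariant Controller for $n\ge4$

A time-invariant controller has no external clock, so we use a growing state as the clock. Translating the output, we take $y^*=0$. Introduce the following linear functions of $Y$:
$$
\eta=K(D)y,\qquad \omega=\dot\eta+\eta,\qquad \zeta=(D+1)^{n-3}y,\qquad z=\dot\zeta,
$$
where now $K(s)=(s^2-2s+2)(s+1)^{n-4}$. The variables $(y,\dots,y^{(n-4)},\zeta,z,\omega)$ are coordinates. In them, (3) reads
$$
(D+1)^{n-3}y=\zeta,\qquad \dot\zeta=z,\qquad \dot z=2z-2\zeta+\omega,\qquad \dot\omega=U(Y)+v, \tag{9}
$$
and choosing $U$ is equivalent to choosing $u_0$. We design $U$ separately for $\omega\le7$ and for $\omega\ge8$.

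*The lower region.* Fix a smooth nonincreasing function $\psi\le6$ with $\psi(z)=-5z$ for $z\ge-1$. The following lemma is proved in Appendix A.

**Lemma 3.** *The origin of $\dot\zeta=z$, $\dot z=2z-2\zeta+\psi(z)$ is globally asymptotically stable.*

By the converse Lyapunov theorem [15], there is a smooth, positive definite, radially unbounded $V(\zeta,z)$ whose derivative along this system is $-W$, with $W$ positive definite. Put
$$
\xi=\omega-\psi(z),\qquad a_1=\psi'(z)(2z-2\zeta+\omega),\qquad
U_1=a_1-(2+a_1^2+V_z^2)\,\xi, \tag{10}
$$
where $V_z=\partial V/\partial z$.

*The upper region.* Let
$$
E(\tau)=\mathrm e^{\tau}\big(1+\tfrac12\cos\tau\big).
$$
Then $E'\ge\mathrm e^\tau/4$ and $E/6\le E'\le4E$. In particular, $E$ is a diffeomorphism from $\mathbb R$ onto $(0,\infty)$. Define
$$
G(\eta)=10\chi(\eta-8)+\big(1-\chi(\eta-8)\big)\big(\eta+E'(E^{-1}(\eta))\big),
$$
with the second term taken as zero for $\eta\le8$. This function is smooth and satisfies
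$$
9\le G(\eta)\le10+5|\eta|,\qquad G(\eta)-\eta\ge1. \tag{11}
$$
Let $\ell(\eta)=(1+\eta^2)^{1/4}$ and $b=-(y+\ell)\,\chi(y+\ell+1)$. Then
$$
b\ge0,\qquad b=0\ \text{ if }y\ge-\ell(\eta),\qquad y_-\le1+\ell(\eta)+b. \tag{12}
$$
Put
$$
q=\omega-G(\eta),\qquad a_2=G'(\eta)(\omega-\eta),\qquad U_2=a_2-(2+a_2^2)(q^2+b).
$$

The nominal controller is defined by
$$
U=\chi(\omega-7)\,U_1+\big(1-\chi(\omega-7)\big)\,U_2. \tag{13}
$$
Where $\omega\ge8$, it gives
$$
\dot\eta=G(\eta)-\eta+q,\qquad \dot q=-(2+a_2^2)(q^2+b)+v. \tag{14}
$$
Thus $\eta$ grows while $q\ge0$, and $q$ can pass from positive to negative values only when $y<-\ell(\eta)$. The next lemma shows that, without an override, resonance always brings this about.

**Lemma 4.** *For $v=0$, no maximal solution of (9), (13) remains in $\{\omega>8\}$.*

**Proof.** Suppose that one does. By (14), $q$ is nonincreasing, so $8<\omega\le10+5|\eta|+q(0)$. The other coordinates obey a linear system driven by $\omega$, and $\eta$ is a linear function of them. The solution is therefore defined on $[0,\infty)$.

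If $q$ were ever negative, $\dot q\le-2q^2$ would cause finite escape. Hence $0\le q\le q(0)$, and integrating (14) gives
$$
\int_0^\infty b\,dt\le q(0)/2. \tag{15}
$$
By (11), $\dot\eta\ge1$. Once $\eta\ge9$, the variable $\tau=E^{-1}(\eta)$ satisfies
$$
0\le\dot\tau-1=\frac{q}{E'(\tau)}\le4q(0)\mathrm e^{-\tau}.
$$
Since $\dot\tau\ge1$, the last expression is integrable, and $\tau(t)-t$ converges to a finite limit $c$. It follows that
$$
H(t):=\mathrm e^{-t}\eta(t)=\mathrm e^{c}\big(1+\tfrac12\cos(t+c)\big)+o(1). \tag{16}
$$
The scaled output $S(t)=\mathrm e^{-t}y(t)$ satisfies $K(D+1)S=H$, that is,
$$
(D^2+1)(D+2)^{n-4}S=H. \tag{17}
$$
Moreover, $\ell(\eta)=O(\mathrm e^{t/2})$ by (16). Together with (12) and (15), this gives $\int_0^\infty S_-\,dt<\infty$.

Since $H$ is bounded, the state of (17) grows at most linearly. The Laplace transforms thus exist for $\operatorname{Re}s>0$, and
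$$
(s^2+1)(s+2)^{n-4}\hat S(s)=\hat H(s)+R(s)
$$
for a polynomial $R$. By (16), as $\varepsilon\downarrow0$,
$$
\varepsilon\hat H(\varepsilon)\to\mathrm e^c,\qquad \varepsilon\hat H(\varepsilon+\mathrm i)\to\tfrac14\mathrm e^{c+\mathrm ic}\ne0 .
$$
Hence $\hat S(\varepsilon)=O(1/\varepsilon)$, whereas $\varepsilon^2|\hat S(\varepsilon+\mathrm i)|$ has a positive limit. On the other hand, $|S|=S+2S_-$ gives
$$
|\hat S(\varepsilon+\mathrm i)|\le\int_0^\infty\mathrm e^{-\varepsilon t}|S|\,dt\le\hat S(\varepsilon)+2\int_0^\infty S_-\,dt=O(1/\varepsilon).
$$
This is a contradiction. $\square$

**Theorem 3 (Time-invariant obstruction).** *Consider any plant (1) with $n\ge4$ and any $\theta$. The smooth time-invariant controller defined by (13) has the following properties:*

*(i) For $v=0$, the equilibrium $Y=0$ is globally asymptotically stable and locally exponentially stable. In particular, (N2) holds.*

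*(ii) For each $L\ge0$, the open set $\mathcal X_L=\{q>0,\ \eta>L^2\}$ contains states with any prescribed value of $y$. Every overridden trajectory that starts in $\mathcal X_L$ and satisfies $y(t)\ge-L$ for all $t\ge0$ has unbounded output.*

**Proof.** (i) On the strip $7\le\omega\le8$ we have $\xi\ge1$ and $q\le-1$. Thus $U_j\le a_j-2-a_j^2\le-1$ for $j=1,2$, and $\dot\omega\le-1$. There is no finite escape in the strip, since the remaining equations of (9) are linear. By Lemma 4, every nominal solution therefore enters $\{\omega\le7\}$ and stays there.

In that region, (10) gives $\dot\xi=-(2+a_1^2+V_z^2)\xi$. Hence $\xi$ keeps its sign, and
$$
\frac{d}{dt}\big(V+|\xi|\big)\le-W+|V_z||\xi|-(2+V_z^2)|\xi|\le-W-|\xi| .
$$
It follows that $(\zeta,z,\xi)\to0$, and the first equation of (9) then gives $Y\to0$. In the coordinates $(y,\dots,y^{(n-4)},\zeta,z,\xi)$, the linearization at the origin is block triangular, and each eigenvalue is $-1$ or $-2$. This proves (i).

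(ii) For any $y$, we can make $\eta>L^2$ by choosing $y^{(n-2)}$ large, and then make $q>0$ by choosing $y^{(n-1)}$ large.

Consider a trajectory as in the statement. While $q>0$, we have $\omega>9$, so (14) applies and $\dot\eta\ge1$. Then $\ell(\eta)>L$, and $b=0$ by (12). Therefore
$$
\dot q\ge-\big[(2+a_2^2)q\big]\,q .
$$
The bracket is bounded on compact time intervals, so $q$ cannot reach zero. Consequently $\dot\eta\ge1$ for all $t$, and $K(D)y=\eta\to+\infty$. By (7), $y$ is unbounded. $\square$

The three theorems give the classification announced in the introduction.

**Corollary 1.** *Fix a plant (1), a parameter $\theta$ and a boundary $r$. An override achieving (P1) and (P2) exists for every controller satisfying (N1) and every initial state with $h_1(0)>0$ if and only if $n\le2$. With (N2) in place of (N1), it exists if and only if $n\le3$.*

**Proof.** Sufficiency is Theorem 1. For necessity, use Theorem 2 (ii) with $y_r=r-1$, and Theorem 3 (ii) with $L=\|r\|_\infty$. $\square$

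### 5.3 Application to the Modular Adaptive Safety Filter

We finally apply these results to the filter of [1], and show that allowing it to lower the input removes the obstruction. The backstepping design in [1] has error coordinates $h_i=x_i-\alpha_{i-1}-r^{(i-1)}$ that satisfy
$$
\dot h_i=-s_ih_i+h_{i+1}+w_i^{\mathrm T}\tilde\theta-\frac{\partial\alpha_{i-1}}{\partial\hat\theta}\dot{\hat\theta},\qquad
s_i=c_i+\kappa_i|w_i|^2+g_i\Big|\frac{\partial\alpha_{i-1}}{\partial\hat\theta}\Big|^2. \tag{18}
$$
Here $\tilde\theta=\theta-\hat\theta$ and $h_{n+1}=u-\bar u$. Let $\underline c,\underline\kappa,\underline g>0$ be the smallest of the respective gains.

Use the $x$-passive identifier of [1], with adaptation gain $\gamma I$, observer gain $\sigma$ and zero initial observer error. Its error equations do not contain $u$. By [1, Lemma 4], on the interval of existence the observer error is bounded and
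$$
\|\tilde\theta\|_\infty\le|\tilde\theta(0)|,\qquad \|\dot{\hat\theta}\|_2\le\sqrt{\gamma/(2\sigma)}\,|\tilde\theta(0)| .
$$
By the proof of [1, Lemma 1 (ii)], the last two terms of $\dot h_i$ in (18) then contribute at most
$$
\delta_0=\frac12\bigg(\frac1{\sqrt{\underline c\,\underline\kappa}}+\sqrt{\frac{\gamma}{\sigma\underline g}}\bigg)|\tilde\theta(0)|
$$
in absolute value to the variation-of-constants formula for $h_i$. The following is a direct consequence of these estimates.

**Proposition 1.** *Suppose that $h_i(0)\ge0$ for $i=1,\dots,n$, and let*
$$
u=\min\big\{\max\{\bar u,u_0\},\ \bar u+M\big\},\qquad 0\le M\le\infty .
$$
*For every nominal controller, $h_1\ge-h_1^*$ on the interval of existence, where $h_1^*=\delta_0\sum_{j=0}^{n-1}\underline c^{\,-j}$. If $M<\infty$, all signals are defined and bounded on $[0,\infty)$.*

**Proof.** We have $0\le h_{n+1}\le M$. Variation of constants in (18) gives
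$$
\|(h_i)_-\|_\infty\le\delta_0+\|(h_{i+1})_-\|_\infty/\underline c,\qquad
\|h_i\|_\infty\le h_i(0)+\delta_0+\|h_{i+1}\|_\infty/\underline c .
$$
Downward induction yields the lower bound, and boundedness of $h$ when $M<\infty$. Since $\hat\theta$ is bounded and the change of coordinates is triangular, $x$, $\bar u$, $u$ and the observer state are then bounded. The solution is therefore global. $\square$

**Example 2.** Let $n\ge3$, $y_r\equiv0.5$ and $r\equiv1.5$, with the nominal controller of Theorem 2. Suppose that $h_i(0)\ge0$ for all $i$ and that the gains give $h_1^*<1$. The original filter corresponds to $M=\infty$ and keeps $y-y_r\ge1-h_1^*>0$. By Theorem 2 (ii), its solution either escapes in finite time or has unbounded output. Every finite $M$ gives the same violation bound with bounded signals.

## 6. Conclusion

A one-sided override can always reconcile a nonovershooting constraint with boundedness up to order two for uniformly bounded nominal loops, and up to order three for time-invariant, globally asymptotically stable ones. Above these orders, some stabilizing controllers rely on unsafe excursions of the output. No tuning, adaptation or preview can then make a one-sided override succeed from every strictly safe state. The counterexamples were built for this purpose, and a particular nominal controller may well admit an override. A general guarantee, however, must restrict the nominal controller further or allow the filter to lower the input, as in Proposition 1.

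## Appendix A. Proof of Lemma 3

The vector field has linear growth, so solutions are global. For $z\ge-1$, the system is $\ddot\zeta+3\dot\zeta+2\zeta=0$. Hence the origin is locally exponentially stable, and every solution that stays in $z\ge0$ converges to it. This includes the solution from $(\zeta_0,0)$ with $\zeta_0\le0$, for which $z(t)=-2\zeta_0(\mathrm e^{-t}-\mathrm e^{-2t})\ge0$.

If $z$ reaches zero from below, then $\dot z=-2\zeta\ge0$ at that time, so the solution converges. It remains to consider solutions with $z<0$ for all large $t$. Along these, $\zeta$ eventually decreases and $\psi(z)\ge0$. If $\zeta$ became negative during this phase, the positive ratio $\varrho=z/\zeta$ would satisfy
$$
\dot\varrho=2\varrho-2-\varrho^2+\psi(z)/\zeta\le-1
$$
for all later times, which is impossible.

Therefore $\zeta$ decreases to some $\zeta_\infty\ge0$, and $z(t_j)\to0$ along a sequence $t_j\to\infty$. By continuous dependence, the solution through the limit point $(\zeta_\infty,0)$ has constant $\zeta$. This forces $\dot z=-2\zeta_\infty=0$. The origin is thus a limit point, and local asymptotic stability gives convergence. $\square$

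## References

[1] Z. Lyu, M. Krstic, K. Lu, Y. Hong and L. Xie. Adaptive override control under high-relative-degree nonovershooting constraints. arXiv:2509.18988, 2025.

[2] M. Krstic and M. Bement. Nonovershooting control of strict-feedback nonlinear systems. *IEEE Transactions on Automatic Control*, 51, 2006.

[3] Q. Nguyen and K. Sreenath. Exponential control barrier functions for enforcing high relative-degree safety-critical constraints. *American Control Conference*, 2016.

[4] W. Xiao and C. Belta. High-order control barrier functions. *IEEE Transactions on Automatic Control*, 67, 2022.

[5] A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Transactions on Automatic Control*, 62, 2017.

[6] P. Mestres, Y. Chen, E. Dall'Anese and J. Cortés. Control barrier function-based safety filters: characterization of undesired equilibria, unbounded trajectories, and limit cycles. arXiv:2501.09289, 2025.

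[7] J. J. Choi, C. J. Tomlin, S. Sastry and K. Sreenath. When are safety filters safe? On minimum phase conditions of control barrier functions. arXiv:2508.07684, 2025.

[8] P. Mestres, S. S. Mousavi and A. D. Ames. Dynamical properties of safety filters for linear systems and affine control barrier functions. arXiv:2603.17401, 2026.

[9] A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi and A. D. Ames. Regions of attraction of CBF-based safety filters for stable planar linear systems. arXiv:2610.21221, 2026.

[10] F. Lawan, J. Carrasco and L. Su. Safe stabilising full-order affine control barrier functions for linear systems (extended). arXiv:2609.12990, 2026.

[11] A. J. Taylor, P. Ong, T. G. Molnar and A. D. Ames. Safe backstepping with control barrier functions. *IEEE Conference on Decision and Control*, 2022.

[12] M. A. Krasnosel'skii and P. P. Zabreiko. *Geometrical Methods of Nonlinear Analysis*, Section 52. Springer, 1984.

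[13] I. Karafyllis and M. Krstic. Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification. *IEEE Transactions on Automatic Control*, 63, 2018.

[14] L. Moreau and D. Aeyels. Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree. *Systems & Control Letters*, 51, 2004.

[15] Y. Lin, E. D. Sontag and Y. Wang. A smooth converse Lyapunov theorem for robust stability. *SIAM Journal on Control and Optimization*, 34, 1996.
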